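\documentclass[reqno, 10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage{algpseudocode}

\newtheorem*{corollary}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title[]{Gradient descent with increasing stepsizes and restarts\\ can be optimal for every spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $f$ have a non-degenerate minimum whose Hessian has spectrum $\Sigma$. The best convergence rate that a Krylov method can guarantee for this spectrum is $G(\Sigma)$, the value at $0$ of the Green's function of $\Sigma$. We show that gradient descent $x_{n+1} = x_n - \tau_n \nabla f(x_n)$ attains this rate for every $\Sigma$, without momentum and without knowing $\Sigma$. Our first stepsize rule modifies the exponentially increasing stepsizes of Cl\'ement and Steinerberger and only compares gradient norms. It converges globally for smooth strongly convex $f$, its limiting rate is at least $G(\Sigma)$, and it is superlinear in every finite dimension. Our second rule stores polylogarithmically many inner products and obeys a dimension-free bound for all $n$: up to a polylogarithmic factor, it needs no more steps than the best polynomial method tailored to a tiny neighborhood of $\Sigma$, even if the gradients are only correct to polylogarithmically many digits.
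\end{abstract}

\maketitle

\section{Introduction and Results}
\subsection{Introduction}
Let $f:H \rightarrow \mathbb{R}$, where $H$ is $\mathbb{R}^d$ or a separable real Hilbert space. We study the iteration
$$ x_{n+1} = x_n - \tau_n \nabla f(x_n), \qquad \tau_n > 0.$$
Cl\'ement and Steinerberger \cite{cs} proposed the stepsizes $\tau_n = \tau e^{rn}$ together with a restart whenever the norm of the gradient goes up. For a quadratic form with condition number $\kappa$ they find an exponential rate that is insensitive to $\tau$ and $r$. Like the rate of standard gradient descent, it is of order $1/\kappa$.

Their restart discards some information. Take $f(x) = \lambda x^2/2$ in one dimension. The first step that increases $|f'|$ has a size $h$ between $2/\lambda$ and $2e^r/\lambda$, so every step of size $h/2$ multiplies the error by at most $e^r - 1 \sim r$. The failure of the method has measured the eigenvalue. In higher dimensions this suggests a greedy strategy: find an eigenvalue that is currently visible in the gradient, aim a number of steps at it, forget it and start again. Such steps amplify all eigenvalues that are more than twice as large, so it is not obvious that the strategy converges. We will show that it is optimal.

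To say what this means, let $f(x) = \frac12 \langle x, Qx \rangle$. Any method that moves in the span of the gradients it has seen produces $x_n = P(Q)x_0$, where $P$ is a polynomial of degree at most $n$ with $P(0) = 1$. For a compact set $E \subset (0,\infty)$, let
\begin{equation}\label{eq:G}
G(E) = \sup \left\{ -\frac1n \log \max_{\lambda \in E} |P(\lambda)| \; : \; n \geq 1, \ \deg P \leq n, \ P(0) = 1 \right\}.
\end{equation}
It is classical (see \cite{dtt, ransford}) that $G(E) = g_E(0)$, where $g_E$ is the Green's function of $\mathbb{C} \setminus E$ with pole at infinity, and that $G(E) = \infty$ if $E$ has capacity $0$. No method of this type, conjugate gradients included, can guarantee a decay faster than $e^{-G(E) n}$ for all $Q$ with spectrum in $E$ (see \S 6.1). For an interval with $L/\mu = \kappa$,
$$ G([\mu, L]) = \log \frac{\sqrt{\kappa} + 1}{\sqrt{\kappa} - 1} \geq \frac{2}{\sqrt{\kappa}}$$
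is the usual accelerated rate. If the spectrum has gaps, then $G$ can be far larger.

\subsection{Algorithms}
A \emph{ramp} is one run of the method from \cite{cs} with a random offset: draw $\xi$ uniformly from $[0,1]$, take steps of size $\tau e^{r(k + \xi)}$ for $k = 0,1,2,\dots$, and stop after the first step that increases $\|\nabla f\|$. The size of that step is the \emph{height} of the ramp. We repeat ramps, separated by pauses, for as long as they keep getting higher. Then we halve the last height and hold it.

\begin{algorithm}[h!]
\caption{Ramp, halve and hold}
\begin{algorithmic}
\Require An initial point $x_0$ and a stepsize $\tau > 0$.
\For{the epochs $t = 1, 2, 3, \dots$}
  \State Set $s = \lceil t^{1/7} \rceil$ and $r = 1/s$.
  \For{each of $s$ cycles}
    \State Run a ramp and let $h'$ be its height.
    \Repeat
      \State Set $h = h'$ and take $\lceil s^3 h/\tau \rceil$ steps of size $\tau$. \Comment{pause}
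      \State Run a ramp and let $h'$ be its height.
    \Until{$h' \leq e^r h$}
    \State Take $s^5$ steps of size $h'/2$. \Comment{hold}
  \EndFor
  \State Take steps of size $\tau$ while $\|\nabla f\|$ exceeds $1/e$ times its value at the start of the epoch.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm 1 learns about $f$ only by comparing gradient norms. The second algorithm looks at inner products and is deterministic. It has an integer parameter $p \geq 2$ and proceeds in \emph{sweeps} of $m = p^2$ steps. Suppose a sweep has stepsizes $h_0, \dots, h_{m-1}$ and gradients $g_0, \dots, g_m$, and write $R_k(\lambda) = \prod_{i<k} (1 - h_i \lambda)$. The polynomials $R_0^2, R_0R_1, R_1^2, \dots, R_m^2$ have degrees $0, 1, \dots, 2m$. Hence
$$ \mathcal{L}(R_k^2) = \frac{\|g_k\|^2}{\|g_0\|^2}, \qquad \mathcal{L}(R_k R_{k+1}) = \frac{\langle g_k, g_{k+1} \rangle}{\|g_0\|^2}$$
defines a linear functional $\mathcal{L}$ on the polynomials of degree at most $2m$. Let $\pi_0 = 1, \pi_1, \pi_2, \dots$ be its monic orthogonal polynomials, computed by the three-term recurrence. For a quadratic form, the zeros of $\pi_k$ are Ritz values of the Hessian.

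\begin{algorithm}[h!]
\caption{Ramps through the tightest group of Ritz values}
\begin{algorithmic}
\Require An initial point $x_0$, a stepsize $\tau > 0$ and an integer $p \geq 2$. Set $m = p^2$.
\State Run a sweep of $m$ steps of size $\tau$.
\Loop
  \State Form $\mathcal{L}$ from the last sweep and compute $\pi_1, \dots, \pi_m$ in this order,
  \State stopping at the first $k \leq m$, if any, with $\mathcal{L}(\pi_k^2) \leq e^{-2p} \mathcal{L}(\lambda)^2 \mathcal{L}(\pi_{k-1}^2)$.
  \If{there is such a $k$}
    \State Let $\theta$ be the largest zero of $\pi_k$. Run a sweep of $m$ steps of size $1/\theta$.
  \Else
    \State Split the zeros of $\pi_m$ into $p$ groups of $p$ consecutive zeros.
    \State Let $\theta_1 < \dots < \theta_p$ be a group with the smallest ratio $\theta_p/\theta_1$.
    \State Run a sweep that passes $p$ times through the stepsizes $1/\theta_p < \dots < 1/\theta_1$.
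  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Both algorithms keep every step, use no trial points and no function values, and stop if a gradient vanishes. The index $n$ counts all steps.

\subsection{Main Results}
Throughout, $Q$ is a self-adjoint operator on $H$ with spectrum $\Sigma \subset [\mu, L]$, where $\mu > 0$, and $\kappa = L/\mu$. For $0 < \Delta \leq \mu/2$ we write
$$ \Sigma_{\Delta} = \{ \lambda \in \mathbb{R} : \operatorname{dist}(\lambda, \Sigma) \leq \Delta \}.$$
It is immediate from \eqref{eq:G} that $G(\Sigma_\Delta)$ increases to $G(\Sigma)$ as $\Delta \rightarrow 0$.

\begin{thm}[Comparisons suffice]
Let $f$ be $\mu$-strongly convex with a $(1/\tau)$-Lipschitz gradient and minimizer $x^*$. Assume that, for some $\alpha > 0$,
$$ \|\nabla f(x) - Q(x - x^*)\| = \mathcal{O}(\|x - x^*\|^{1 + \alpha}) \qquad \mbox{as}~x \rightarrow x^*.$$
Then Algorithm 1 converges for every $x_0$ and, almost surely,
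$$ \limsup_{n \rightarrow \infty} \frac1n \log \|x_n - x^*\| \leq - G(\Sigma).$$
If $H = \mathbb{R}^d$, then almost surely $\|x_n - x^*\| \leq n^{-n/(40 d)}$ for all $n$ sufficiently large.
\end{thm}

A limiting rate says nothing about the number of steps after which it sets in. The main result removes this drawback.

\begin{thm}[Main Result]
There is a universal constant $C$ such that the following holds. Let $[\mu, L]$ contain $\Sigma$ and $1/\tau$, let $0 < \Delta \leq \mu/2$, and suppose that
$$ \eta = \frac{C}{p} \log^2 \left( \frac{pL}{\Delta} \right) \leq 1.$$
Run Algorithm 2 with vectors $g_n$ in place of $\nabla f(x_n)$, arbitrary except that
$$ \|g_n - Q(x_n - x^*)\| \leq e^{-p^4} \|Q(x_n - x^*)\|.$$
Then, for every $x_0$ and every $n \geq 0$,
$$ \|x_n - x^*\| \leq \exp\left( p^4 - (1 - \eta) \, G(\Sigma_{\Delta}) \, n \right) \|x_0 - x^*\|.$$
\end{thm}

\textbf{Comments.}
\begin{enumerate}
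\item Algorithm 2 is not given $\mu$, $L$, $\Sigma$ or $\Delta$. The bound holds for all admissible $\Delta$ at once, and $\Delta/L$ can be as small as $e^{-c\sqrt{p}}$. The dimension does not appear.
\item The initial stepsize in Theorem 2 may be too small or too large. It enters only through the logarithm in $\eta$ and the restriction on $\Delta$.
\item Theorem 2 applies near a non-degenerate local minimum of any $C^2$ function. The hypothesis on $g_n = \nabla f(x_n)$ holds in some ball around $x^*$, and the conclusion shows that the iterates stay in this ball if $x_0$ is close enough to $x^*$.
\item Neither theorem excludes a set of parameters or initial points.
\end{enumerate}

\subsection{Comparison to conjugate gradients}
Greenbaum \cite{greenbaum} showed that conjugate gradients in floating point arithmetic behave like exact conjugate gradients for a larger matrix whose eigenvalues lie in $\Sigma_\Delta$, where $\Delta$ is tiny and depends on the machine precision. Polynomials that are small on $\Sigma_\Delta$ are therefore the standard yardstick for that method. Gradient descent meets the same yardstick.

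\begin{corollary}[Optimality for every spectrum]
Let $0 < \beta \leq 1$ and let $p = \lceil C' \beta^{-1} \log^2(L/(\beta\Delta)) \rceil$, where $C'$ is a universal constant. Suppose that some polynomial of degree $k$ satisfies $P(0) = 1$ and $|P| \leq \varepsilon \leq 1/2$ on $\Sigma_\Delta$. Then, in the setting of Theorem 2, we have $\|x_n - x^*\| \leq \varepsilon \|x_0 - x^*\|$ for all
$$ n \geq (1 + \beta) \left( 1 + \frac{p^4}{\log(1/\varepsilon)} \right) k.$$
\end{corollary}

With exact arithmetic and unlimited memory, such a statement would be easy: one could take $k$ short steps, compute the $k$-th conjugate gradient polynomial from them, and use the reciprocals of its zeros as the next $k$ stepsizes. In the Corollary, $k$ may be of size $\sqrt{\kappa} \log(1/\varepsilon)$, while the number of stored scalars, $\mathcal{O}(p^2)$, and the number of correct digits in the gradients, $\mathcal{O}(p^4)$, are polylogarithmic and do not depend on $k$. The algorithm never has a picture of the whole spectrum.

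\subsection{Related results}
For a \emph{known} spectrum, optimal stepsizes are an old subject. Young \cite{young} treated intervals, and Reichel \cite{reichel} used Leja points for general compact sets. Random stepsizes for a known interval are studied by Altschuler--Parrilo \cite{aprandom}, and known clusters by Oymak \cite{oymak} and, with momentum, by Goujaud et al.\ \cite{goujaud}. Kelner et al.\ \cite{kelner} are optimal up to polylogarithmic factors for a fixed number of clusters. They use momentum and some spectral information, and they cover a class of non-quadratic functions globally.

For an \emph{unknown} spectrum, Calvetti--Reichel \cite{cr} combine Leja points with running estimates of intervals containing the spectrum, and Pronzato--Zhigljavsky \cite{pz} give stepsize rules whose limiting rate approaches that of the interval $[\mu, L]$. Algorithm 2 is a relative of Fletcher's limited memory steepest descent \cite{fletcher}, which extends the Barzilai--Borwein method \cite{bb} by using all Ritz values of the previous sweep. That method is known to converge $R$-linearly \cite{cg, yy}. Obtaining moments from inner products of successive residuals goes back at least to Golub--Kent \cite{gk}. Gu \cite{gu} proved doubly exponential convergence of cyclic steepest descent on quadratics, for almost every initial point, when the cycle length exceeds half the number of distinct eigenvalues; Li--Wang \cite{lw} show that exceptional initial points exist. That rate is much faster than the superlinear rate in Theorem 1, which in turn needs neither a quadratic function nor knowledge of $d$. See also \cite{ckrs, gu2} for recent gradient methods based on approximate eigenvectors and Ritz values. We know of no earlier stepsize rule with memory independent of the dimension and the horizon that provably attains the rate of an arbitrary unknown spectrum.

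Halving a stepsize after a failure is the \emph{bold driver} heuristic \cite{batt, vogl}; in Algorithm 1 the factor $1/2$ is dictated by the analysis. The worst case over all smooth convex functions is a different problem, see \cite{apsilver, jh}. Step 2 of our Main Lemma adapts an idea of Andrievskii--Nazarov \cite{an}, who bound Lebesgue constants of real Leja points by following a pair of points that enclose a given point.

\section{The Witness Lemma}
In \S 2--\S 4 we translate and rescale so that $x^* = 0$, $L = 1$ and $\kappa = 1/\mu$. Comparing $\Sigma_\Delta$ with $[\mu/2, 2]$ and with one interval of length $2\Delta$ gives
\begin{equation}\label{eq:Gbounds}
\mu \leq G(\Sigma_\Delta) \leq \log(2/\Delta).
\end{equation}
For $y \neq 0$, let $\sigma_y$ be the spectral measure of $y/\|y\|$. This is the probability measure on $\Sigma$ with $\|P(Q)y\|^2 = \|y\|^2 \int P^2 d\sigma_y$. We fix parameters
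$$ 0 < \rho \leq \frac{\mu}{80}, \qquad \Lambda = \log\frac{1}{\rho}, \qquad \rho \leq \delta \leq \frac{1}{16 \Lambda}$$
and define, for $\lambda \geq 0$ and $z \in [\mu, 1]$,
$$ K(\lambda, z) = \log \frac{\max(|\lambda - z|, \rho)}{z} + \delta \min\left(1, \frac{\lambda}{z}\right).$$
This is $\log|1 - \lambda/z|$, the effect of a step of size $1/z$, with some room for error. The Main Lemma says that \emph{any} method which keeps aiming at visible parts of the spectrum has essentially the optimal rate.

\begin{lemma}[Main Lemma]
Let $J, M \geq 1$ be integers, let $c \geq 0$, and put
$$ B = 400 \Lambda \left( M \Lambda + c + \log(2J+1) \right).$$
Let $y_0, \dots, y_J$ be nonzero vectors and $P_0, \dots, P_{J-1}$ polynomials with
$$ y_{j+1} = P_j(Q) y_j + \zeta_j, \qquad \|\zeta_j\| \leq e^{-B} \|y_j\|.$$
Suppose that for each $j<J$ there are intervals $I_{j,1}, \dots, I_{j,M}$, all meeting $\Sigma$, such that
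\begin{enumerate}
\item[(a)] if $j \geq 1$, each $I_{j,i}$ has measure at least $e^{-c}$ under $\sigma_{y_j}$ or under $\sigma_{y_{j-1}}$;
\item[(b)] for all choices of $z_i \in I_{j,i} \cap \Sigma$ and all $\lambda \in [\mu,1]$, we have $\log|P_j(\lambda)| \leq \sum_{i=1}^M K(\lambda, z_i)$.
\end{enumerate}
Then, for every $0 < \Delta \leq \mu/2$,
$$ \log \frac{\|y_J\|}{\|y_0\|} \leq B - (1 - 16 \delta \Lambda) \left( G(\Sigma_\Delta) - \frac{20\rho}{\Delta} \right) JM.$$
\end{lemma}

\begin{proof}
Put $\ell_j = \log \|y_j\|$ and
$$ c_1 = c + 2 \log(2J+1) + 2M\Lambda, \qquad U = 162 \Lambda c_1,$$
so that $B \geq U + M\Lambda$. We first choose a point, called a witness, in each interval. We then bound the potential of the witnesses from below at every point, and finally compare this potential with a Green's function.

\smallskip
\emph{Step 1. Choosing the witnesses.} We choose $z_{j,i} \in I_{j,i} \cap \Sigma$ by induction on $j$. Along the way we define functions on $[\mu, 1]$ by $A_0 = 0$, $\widetilde{A}_j = \max(A_j, -U)$ and
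$$ F_j(\lambda) = \sum_{i=1}^M K(\lambda, z_{j,i}) - (\ell_{j+1} - \ell_j), \qquad A_{j+1} = \min(0, \widetilde{A}_j + F_j).$$
One should think of $e^{A_j(\lambda)}$ as a bound for the share of the eigenvalue $\lambda$ in $y_j$. We claim that the witnesses can be chosen so that
\begin{equation}\label{eq:witness}
A_j(z_{j,i}) \geq -c_1 \quad \mbox{for all}~j < J~\mbox{and all}~i, \qquad \max_{\Sigma} A_J \geq -c_1.
\end{equation}
For $j = 0$ any choice will do. By the spectral theorem we may assume that $H$ is an $L^2$ space and that $Q$ is multiplication by a function $\lambda$ with values in $\Sigma$. The function
$$ V = \sum_{j \leq J} \frac{|y_j|^2}{\|y_j\|^2} + \sum_{j < J} \frac{|\zeta_j|^2}{e^{-2B}\|y_j\|^2}$$
has integral at most $2J+1$. On $\{V > 0\}$, put $v_j = |y_j|/(\|y_j\| \sqrt{V}) \leq 1$. Note that $-\Lambda \leq K \leq \Lambda - 1$ on $[\mu,1]^2$. By (b) and $B \geq U + M\Lambda$,
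$$ v_{j+1} \leq e^{F_j(\lambda)} v_j + e^{-B + \ell_j - \ell_{j+1}} \leq e^{F_j(\lambda)} \left( v_j + e^{-U} \right),$$
and induction gives $v_j \leq (j+1) e^{A_j(\lambda)}$. If $\sigma_{y_j}(I) \geq e^{-c}$, then
$$ e^{-c} \leq \int_{\{\lambda \in I\}} v_j^2 \, V \leq (2J+1)^3 \sup_{I \cap \Sigma} e^{2A_j},$$
so $I \cap \Sigma$ contains a point with $A_j \geq -c - 2\log(2J+1)$. Moreover $\ell_{j} - \ell_{j-1} \leq M\Lambda$, so $F_{j-1} \geq -2M\Lambda$ and $A_j \geq A_{j-1} - 2M\Lambda$. Either alternative in (a) therefore provides a witness. Taking $j=J$ and $I = [\mu,1]$ gives the last part of \eqref{eq:witness}.

\smallskip
\emph{Step 2. A lower bound at every point.} Let $\nu$ be the counting measure of the $JM$ witnesses, with multiplicity, and let
$$ \overline{K}(t,z) = \log \frac{\max(|t - z|, 20\rho)}{z} + 2\delta \min\left(1, \frac{t}{z}\right).$$
We will prove that
\begin{equation}\label{eq:potential}
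\int \overline{K}(t,z) \, d\nu(z) \geq \ell_J - \ell_0 - \frac{U}{2} \qquad \mbox{for all}~t \in [\mu/2, 2].
\end{equation}
Fix $t$. A \emph{bracket} is a pair of arms $a \in [0,\infty]$ and $b \in (0, \infty]$, not both infinite, such that the finite endpoints among $t - a$ and $t + b$ lie in $[\mu, 1]$. Its \emph{width} is $w = (1/a + 1/b)^{-1} \leq 2$. Let $X$ be the random variable that equals $t-a$ with probability $b/(a+b)$ and $t+b$ with probability $a/(a+b)$. If one arm is infinite, then $X$ is the finite endpoint; otherwise $\mathbb{E}X = t$. In all cases $\mathbb{E}|X - t| \leq 2w$. We say that $z \in [\mu,1]$ is \emph{inside} the bracket if
$$ w > \rho^3 \qquad \mbox{and} \qquad t - \tfrac45 a < z < t + \tfrac45 b.$$
In the next two paragraphs $s = |z - t|$, the arm on the side of $z$ is called $a$ and the other arm is called $b$. The point $z = t$ counts as being on the left.

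\smallskip
(i) \emph{If $z$ is not inside, then $\mathbb{E} K(X,z) \leq \overline{K}(t,z)$.} The function $K(\cdot, z)$ is $(2/\rho)$-Lipschitz. If $w \leq \rho^3$, then $\mathbb{E}K(X,z) - K(t,z) \leq 4\rho^2 \leq \delta \min(1, t/z)$ and we are done. Otherwise $s \geq 4a/5$, and there are three cases.
\begin{itemize}
\item If $s \geq a + \rho$, then $t$ and the values of $X$ lie on one side of $z$, at distance at least $\rho$. There $K(\cdot, z)$ is concave and increases with the distance from $z$. Since $\mathbb{E}X$ equals $t$ or lies between $t$ and $z$, Jensen's inequality gives $\mathbb{E}K(X,z) \leq K(t,z)$.
\item If $4\rho \leq s < a + \rho$, then $\max(|s-a|, \rho) \leq s/4$. For $b = \infty$ we get $\mathbb{E}K(X,z) - K(t,z) \leq \delta - \log 4 < 0$. For $b < \infty$,
$$ \mathbb{E} \log \frac{\max(|X-z|,\rho)}{s} \leq \frac{-b \log 4 + a \log(1 + b/s)}{a+b} \leq \frac{b \, (5/4 - \log 4)}{a+b} \leq 0,$$
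and $\mathbb{E} \min(1, X/z) \leq \min(1, t/z)$ by concavity.
\item If $s < 4\rho$, then $w \leq a < 5\rho$ and $\mathbb{E}\max(|X-z|,\rho) \leq 2w + 4\rho \leq 14 \rho$. Jensen's inequality and $\log 14 + \delta \leq \log 20$ finish this case.
\end{itemize}

(ii) \emph{If $z$ is inside, shorten the arm $a$ to $s$. The new bracket has width $w'$ and gives $z$ the probability $q = b/(s+b)$, with $q = 1$ if $b = \infty$. Then}
\begin{equation}\label{eq:inside}
\mathbb{E}K(X,z) \leq \overline{K}(t,z) + 2\Lambda q \qquad \mbox{and} \qquad \log \frac{\rho^3 + w}{\rho^3 + w'} \geq \frac{q}{10},
\end{equation}
\emph{where $X$ belongs to the old bracket.} We always have $K(X,z) \leq \overline{K}(t,z) + \Lambda$, which gives the first inequality when $q \geq 1/2$. If $q < 1/2$, then $w \leq b < s$ and
$$ \mathbb{E} \log \max(|X-z|,\rho) \leq \log\left( \max(s,\rho) + 2b \right) \leq \log \max(s, \rho) + 4q.$$
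Also $\mathbb{E}\min(1,X/z) \leq \min(1,t/z)$: by concavity if $a < \infty$, and because $t$ lies between $z$ and $X$ if $a = \infty$. This proves the first inequality. For the second, note that $1 - w'/w = q(1 - s/a) \geq q/5$. Since $w > \rho^3$, the logarithm is at least $(w-w')/(2w) \geq q/10$.

\smallskip
Now define
$$ \varphi(w) = 20 c_1 \log\left(1 + \frac{w}{\rho^3}\right) \leq 80 \Lambda c_1, \qquad Z_j = \sum_{k < j} \sum_{i=1}^M \overline{K}(t, z_{k,i}) - (\ell_j - \ell_0).$$
We show by induction on $j$ that
\begin{equation}\label{eq:induction}
Z_j \geq \mathbb{E} \widetilde{A}_j(X) - \varphi(w) \qquad \mbox{for every bracket.}
\end{equation}
This is clear for $j = 0$. Assume it for some $j<J$ and fix a bracket. If no $z_{j,i}$ is inside, then (i) gives $Z_{j+1} - Z_j \geq \mathbb{E}F_j(X)$. Otherwise, among the $z_{j,i}$ that are inside, take one with the largest $q$, and let $X'$ belong to the shortened bracket. The endpoint that is kept does not gain probability and $\widetilde{A}_j \leq 0$, so \eqref{eq:witness} gives $\mathbb{E}\widetilde{A}_j(X') \geq \mathbb{E}\widetilde{A}_j(X) - c_1 q$. Applying \eqref{eq:induction} to the shortened bracket, and then using \eqref{eq:inside} and (i), we obtain
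$$ Z_j \geq \mathbb{E}\widetilde{A}_j(X) - \varphi(w) + c_1 q, \qquad Z_{j+1} - Z_j \geq \mathbb{E}F_j(X) - 2M\Lambda q.$$
Since $c_1 \geq 2M\Lambda$, both cases lead to
\begin{equation}\label{eq:half}
Z_{j+1} \geq \mathbb{E} A_{j+1}(X) - \varphi(w) \qquad \mbox{for every bracket.}
\end{equation}
By \eqref{eq:witness}, there is a point where $A_{j+1} \geq -c_1$. The bracket having it as its only finite endpoint gives
\begin{equation}\label{eq:Z}
Z_{j+1} \geq -c_1 - 80\Lambda c_1 \geq -U/2.
\end{equation}
It remains to replace $A_{j+1}$ by $\widetilde{A}_{j+1}$ in \eqref{eq:half}. Nothing changes if $A_{j+1} \geq -U$ at all finite endpoints, and \eqref{eq:Z} suffices if $A_{j+1} \leq -U/2$ at all of them. In the remaining case, one endpoint has $A_{j+1} < -U$ and some probability $v$, while the other endpoint $z$ has $A_{j+1}(z) > -U/2$. Then $\mathbb{E}\widetilde{A}_{j+1}(X) \leq A_{j+1}(z) - vU/2$ and $w = (1-v)|z-t|$. Since $\varphi$ is concave and $\varphi(0)=0$,
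$$ \varphi(w) \geq (1-v)\varphi(|z-t|) \geq \varphi(|z-t|) - vU/2.$$
Thus \eqref{eq:half}, for the bracket whose only finite endpoint is $z$, yields
$$ Z_{j+1} \geq A_{j+1}(z) - \varphi(|z-t|) \geq \mathbb{E}\widetilde{A}_{j+1}(X) - \varphi(w).$$
The induction is complete, and \eqref{eq:Z} with $j + 1 = J$ is \eqref{eq:potential}.

\smallskip
\emph{Step 3. The Green's function.} Put $R = 20\rho \leq \mu/4$. For a witness $z$, let $D_z \subset \mathbb{C}$ be the union of the closed discs of radius $R$ around the witnesses that are at most $z$. The complement of $D_z$ in the Riemann sphere is connected. Let $g_z$ be its Green's function with pole at infinity, let $\omega_z$ be its harmonic measure seen from $0$, and let $\gamma(z) = g_z(0)$. For a witness $z' \leq z$, the function $g_z(u) - \log|1 - u/z'|$ is harmonic outside $D_z$, including at infinity. Since $|u - z'| \geq R$ on $\partial D_z$,
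\begin{equation}\label{eq:harm1}
\int \log \frac{\max(|\operatorname{Re} u - z'|, R)}{z'} \, d\omega_z(u) \leq \int \log\left|1 - \frac{u}{z'}\right| d\omega_z(u) = -\gamma(z).
\end{equation}
We next claim that, again for $z' \leq z$,
\begin{equation}\label{eq:harm2}
\int \min\left(1, \frac{\operatorname{Re} u}{z'}\right) d\omega_z(u) \leq 4 \gamma(z').
\end{equation}
The function $\psi(u) = g_{z'}(u) - \log|1 - u/z'|$ is harmonic outside $D_{z'} \subset D_z$, so $\int \psi \, d\omega_z = \gamma(z')$. Let $u \in \partial D_z$ and $s = \operatorname{Re} u/z'$, and note that $|\operatorname{Im} u| \leq \frac13 \operatorname{Re} u$. If $s \leq 5/4$, then $|1 - u/z'|^2 \leq (1-s)^2 + s^2/9 \leq 1 - s/2$, and hence $\psi(u) \geq s/4$. If $s > 5/4$, we use that $D_{z'}$ lies in the disc with diameter $[0, 5z'/4]$. This gives
$$ g_{z'}(u) \geq \log \frac{|u - 5z'/8|}{5z'/8} \geq \log\frac85 + \log\left|1 - \frac{u}{z'}\right|,$$
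and hence $\psi(u) \geq 1/4$. This proves \eqref{eq:harm2}.

Witnesses $z' > z$ satisfy $\overline{K}(t, z') \leq 0$ for $t = \operatorname{Re} u$ and $u \in \partial D_z$. Indeed, either $t \leq z' - R$ and $\overline{K} = \log(1 - t/z') + 2\delta t/z'$, or $|t - z'| \leq R$ and $\overline{K} \leq 2\delta - \log 4$. We now integrate \eqref{eq:potential} at $t = \operatorname{Re} u$ against $\omega_z$ and maximize over $z$. By \eqref{eq:harm1} and \eqref{eq:harm2},
$$ S := \max_z \, \nu([0,z]) \, \gamma(z) \leq \ell_0 - \ell_J + \frac{U}{2} + 8\delta \int \gamma \, d\nu.$$
Comparing $D_z$ with one of its discs and with the disc with diameter $[3\mu/4, 5/4]$ shows that $\mu \leq \gamma \leq \Lambda$. The function $\gamma$ is non-increasing, so $\nu(\{\gamma > v\}) \leq S/v$, and its minimum $\gamma_0$ satisfies $JM\gamma_0 \leq S$. Therefore
$$ \int \gamma \, d\nu \leq JM \gamma_0 + \int_{\gamma_0}^{\Lambda} \frac{S}{v} \, dv \leq S \left(1 + \log(\kappa\Lambda)\right) \leq 2\Lambda S,$$
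and we arrive at $(1 - 16\delta\Lambda) JM \gamma_0 \leq \ell_0 - \ell_J + B$.

Finally, if $|u - z| \leq R$ for some $z \in \Sigma$, then
$$g_{\Sigma_\Delta}(u) \leq g_{[z-\Delta, z+\Delta]}(u) \leq \operatorname{arsinh}(R/\Delta) \leq R/\Delta.$$
The maximum principle outside the union of all the discs now gives $\gamma_0 \geq G(\Sigma_\Delta) - R/\Delta$, which proves the Lemma.
\end{proof}

We will verify hypothesis (b) in two ways. Either a reciprocal stepsize is very close to a witness, or many reciprocal stepsizes of comparable size interlace with witnesses.

\begin{lemma}
Let $\lambda, z, z_1, \dots, z_p \in [\mu,1]$.
\begin{enumerate}
\item If $\theta > 0$ and $|\theta - z| \leq \frac12 \delta \rho \theta$, then $\log|1 - \lambda/\theta| \leq K(\lambda, z)$.
\item Let $0 < \theta_1 < \dots < \theta_p \leq \min(2\theta_1, 2)$, let $z_1 \in [\theta_1, \theta_2]$ and let $z_i \in [\theta_{i-1}, \theta_i]$ for $2 \leq i \leq p$. If $\delta \geq 12\Lambda/p$, then $\sum_i \log|1 - \lambda/\theta_i| \leq \sum_i K(\lambda, z_i)$.
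\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $u = \lambda/z$ and $N = \max(|1-u|, \rho/z)$. Then $|1 - \lambda/\theta| \leq N + \frac12 \delta\rho u$. We have $N \geq \rho$, and $N \geq u/2$ when $u \geq 2$. Thus $u/N \leq (2/\rho)\min(1,u)$, and the claim follows.

(2) Consider
$$ D = \sum_{i=1}^p \log \frac{|\lambda - \theta_i|}{\max(|\lambda - z_i|, \rho)} + \sum_{i=1}^p \log\frac{z_i}{\theta_i}.$$
The second sum is at most $\log 2$. In the first sum, match $\theta_i$ with $z_i$ if $\theta_i \leq \lambda$ and $i \geq 2$, and with $z_{i+1}$ if $\theta_i > \lambda$ and $i < p$. No $z_i$ is used twice, and each matched $\theta_i$ is at least as close to $\lambda$ as its partner. At most two $\theta_i$ remain, so $D \leq 2\log(2/\rho) + \log 2 \leq 3\Lambda$. If $\lambda \leq \theta_1/2$, then the bounds $z_1 \geq \theta_1$ and $z_i \geq \theta_{i-1}$ make the sum telescope:
$$ D \leq \log \frac{1 - \lambda/\theta_p}{1 - \lambda/\theta_1} \leq \frac{2\lambda}{\theta_1}.$$
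Altogether, $D \leq 3\Lambda \min(1, 2\lambda/\theta_1) \leq 12 \Lambda \min(1, \lambda/z_i)$ for each $i$. Averaging over $i$ gives the claim.
\end{proof}

\section{Proof of Theorem 1}
\begin{proof}
We take $L = 1/\tau$, so that $\tau = 1$ after rescaling. In this section, implied constants may depend on $f$ and $x_0$, and all asymptotics are as the epoch $t \rightarrow \infty$.

\smallskip
\emph{Step 1. Convergence and linearization.} By smoothness and strong convexity, a step of size $1$ multiplies $\|\nabla f\|$ by at most $1 - \mu$, a step of size at most $2$ does not increase it, and a step of size larger than $2\kappa$ increases it. Hence all loops terminate. For $t$ large, all heights lie in $(2, 3\kappa]$ and the first step of a ramp is never its last. A ramp has $\mathcal{O}(s)$ steps and a pause has $\mathcal{O}(s^3)$ steps. A cycle has $\mathcal{O}(s)$ ramps, since the heights grow by a factor $e^r$ until it ends. Thus a cycle consists of $M = s^5$ holding steps and at most $W = \mathcal{O}(s^4)$ other steps.

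Epoch $t$ starts at a point $x$ with $\|x\| = \mathcal{O}(e^{-t})$. During the epoch, the distance to $0$ grows by at most a factor $e^{\mathcal{O}(s^6)} = e^{o(t)}$. This proves $x_n \rightarrow 0$. Put $\Delta = s^{-1/3}$. We will show that, almost surely for all large $t$,
\begin{equation}\label{eq:epoch}
\mbox{the $s$ cycles of epoch $t$ multiply $\|\nabla f\|$ by at most}~e^{-(1-o(1)) s^6 G(\Sigma_\Delta)}.
\end{equation}
Let $h_0, h_1, \dots$ be the stepsizes used in these cycles, and call
$$ y^{(k)} = \prod_{i<k} (I - h_i Q) \, Qx$$
the \emph{shadow} of the gradient after $k$ steps. By the assumption on $f$, the gradient and its shadow differ by at most $e^{\mathcal{O}(s^6)} \|x\|^{1+\alpha} \leq e^{-2\alpha t/3} \|y^{(0)}\|$. If $\|y^{(k)}\| \leq e^{-\alpha t/3}\|y^{(0)}\|$ for some $k$, then the cycles multiply $\|\nabla f\|$ by at most $e^{-\alpha t/3 + \mathcal{O}(s^6)}$. This implies \eqref{eq:epoch}, because $t \sim s^7$ and $G(\Sigma_\Delta) = \mathcal{O}(\log s)$. We may therefore assume that all gradient norms in these cycles agree with the norms of their shadows up to a factor $1 + o(r)$.

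\smallskip
\emph{Step 2. Ramps do not annihilate eigenvalues.} Let $\Pi_a$ be the spectral projection of $Q$ onto $(0,a]$. Call a ramp that starts with the shadow $y$ \emph{regular} if
$$ \Big\| \Pi_a \prod_{i<k} \left(I - e^{r(i+\xi)} Q\right) y \Big\|^2 \geq \frac12 e^{-12 s} \|\Pi_a y\|^2 \qquad \mbox{for all}~k \geq 0~\mbox{and}~a \in e^{r\mathbb{Z}}.$$
Fix $\lambda$. The numbers $u_i = r(i + \xi) + \log\lambda$ have spacing $r$, and all of them satisfy $|u_i| \geq e^{-s}$ except with probability at most $2se^{-s}$. The function $\chi(u) = -\log(1 - e^{-u})$ is positive and decreasing on $(0,\infty)$, has integral $\pi^2/6$, and satisfies $-\log|1 - e^u| \leq \chi(|u|)$. Outside the exceptional event we thus have, for all $k$,
$$ -\log \prod_{i<k} |1 - e^{u_i}| \leq 2\chi(e^{-s}) + \frac{\pi^2 s}{3} \leq 6s.$$
This is a one-sided form of the product estimate in \cite{cs}. By Markov's inequality, it holds on at least half of the spectral mass of $\Pi_a y$ except with probability at most $4se^{-s}$. There are only $\mathcal{O}(s)$ different projections $\Pi_a$ with $a \in e^{r\mathbb{Z}}$, and an epoch has $\mathcal{O}(s^2)$ ramps, each with a fresh $\xi$. So epoch $t$ contains an irregular ramp with probability $\mathcal{O}(s^4 e^{-s})$. This is summable in $t$. By the Borel--Cantelli lemma, almost surely all ramps in all late epochs are regular.

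\smallskip
\emph{Step 3. Each cycle finds an eigenvalue.} Consider the last two ramps of a cycle. They have heights $h$ and $h' \leq e^r h$, and the holding stepsize is $1/\theta$ with $\theta = 2/h'$. Let $y$ be the shadow just before the step of size $he^{-r}$ in the first of these ramps. Let $y'$ be the shadow just before the step of size $h'$ in the second. We claim that
\begin{equation}\label{eq:found}
\sigma_{y'}\left( [e^{-r}\theta, e^{5r}\theta] \right) \geq r^2/2.
\end{equation}
The step of size $h'$ increased the gradient norm, so $\int u(u-2) \, d\sigma_{y'} \geq -o(r)$, where $u = h'\lambda \in [2\mu, 3\kappa]$. The integrand is at most $9\kappa^2$, and it is at most $-2\mu r$ where $u \leq 2e^{-r}$. For $t$ large, this forces
$$ \sigma_{y'}\left( [e^{-r}\theta, \infty) \right) \geq r^2.$$
Choose $a \in e^{r\mathbb{Z}}$ with $2e^{2r}/h \leq a < 2e^{3r}/h$. Since $e^r a \leq e^{5r}\theta$, it remains to show that $\sigma_{y'}$ has almost no mass above $e^r a$. We may assume that $e^r a < 1$.

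The step of size $he^{-r}$ did not increase the gradient norm, so $\int u(u-2) \, d\sigma_y \leq o(r)$, where now $u = he^{-r}\lambda$. The integrand is at least $-1$, and it is at least $4r$ where $u \geq 2e^r$. Hence $\sigma_y$ gives mass at least $r$ to $(0, 2e^{2r}/h]$. The earlier steps of this ramp have size at most $he^{-2r}$ and do not amplify this part of the spectrum. The shadow $y^\circ$ at the start of the ramp therefore satisfies $\|\Pi_a y^\circ\|^2 \geq r\|y\|^2$. Let $N \geq s^3 h$ be the length of the pause. Both ramps are regular, so
$$ \|y'\|^2 \geq \|\Pi_a y'\|^2 \geq \frac{r}{4} e^{-24 s} (1-a)^{2N} \|y\|^2.$$
Apart from the pause, the stepsizes that lead from $y$ to $y'$ add up to at most $2h + h/(1 - e^{-r}) \leq 2sh$. For $\lambda \in \Sigma$ with $\lambda > e^r a$, we have $\lambda - a \geq r\lambda/2$ and $h\lambda \geq 2$. Between $y$ and $y'$, such an eigenvalue is multiplied by at most
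$$ e^{2sh\lambda} (1-\lambda)^N \leq e^{2sh\lambda} e^{-N(\lambda - a)} (1-a)^N \leq e^{4s - s^2} (1-a)^N$$
in absolute value. It follows that $\sigma_{y'}((e^r a, \infty)) \leq e^{-2s^2 + \mathcal{O}(s)}$, which proves \eqref{eq:found}.

\smallskip
\emph{Step 4. Conclusion.} Let $y_0, \dots, y_{s-1}$ be the vectors $y'$ of the $s$ cycles, let $\theta_0, \dots, \theta_{s-1}$ be the corresponding values of $\theta$, and let $y_s$ be the shadow after the last cycle. Then $y_{j+1} = P_j(Q)y_j$ with $|P_j(\lambda)| \leq (3\kappa)^W |1 - \lambda/\theta_j|^M$ on $[\mu,1]$. We apply the Main Lemma to the vectors $(3\kappa)^{-Wj} y_j$, with
$$ J = s, \qquad \rho = s^{-1/2}, \qquad \delta = 12 s^{-1/2}, \qquad c = \log(2s^2),$$
and with all $I_{j,i}$ equal to $[e^{-r}\theta_j, e^{5r}\theta_j]$. Hypothesis (a) is \eqref{eq:found}, and (b) follows from Lemma 2(1). Since $\delta\Lambda \rightarrow 0$ and $\rho/\Delta \rightarrow 0$, we get
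$$ \log \frac{\|y_s\|}{\|y^{(0)}\|} \leq \mathcal{O}(s^5 \log^2 s) - (1-o(1)) \left( G(\Sigma_\Delta) - o(1) \right) s^6.$$
In view of \eqref{eq:Gbounds}, this is \eqref{eq:epoch}.

In particular, a late epoch needs no steps after its cycles and has $(1+o(1))s^6$ steps in total. An incomplete epoch has $o(n)$ steps and costs a factor $e^{o(n)}$. Multiplying the estimates \eqref{eq:epoch} and using $G(\Sigma_\Delta) \rightarrow G(\Sigma)$ proves the first statement. If $H = \mathbb{R}^d$, then the polynomial $\det(I - \lambda Q^{-1})$ shows that $G(\Sigma_\Delta) \geq (\log s)/(3d) - \mathcal{O}(1)$. After $t$ epochs, $n$ is comparable to $t^{13/7}$ and hence to $s^{13}$. Therefore $\log\|x_n\| \leq -(1-o(1)) \, n \log n/(39 d)$.
\end{proof}

\section{Proof of Theorem 2}
\begin{proof}
In this section all implied constants are universal. We take
$$ \rho = \frac{\mu \Delta}{80 p}, \qquad \Lambda = \log\frac1\rho \leq 6 \log\frac{p}{\Delta}, \qquad \delta = \frac{12\Lambda}{p}.$$
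If $C$ is large, then $\eta \leq 1$ forces $p$ and $p/\Lambda^2$ to be large. In particular, $\rho \leq \delta \leq 1/(16\Lambda)$ and $4\kappa \leq 2^p$. We call a quantity \emph{negligible} if it is at most $e^{-p^4 + \mathcal{O}(p^3)}$ in absolute value.

\smallskip
\emph{Step 1. One sweep.} Suppose the reciprocal stepsizes of a sweep lie in $[\mu/2, 2]$. This holds for the first sweep, and we will see that it passes to the next one. Number the iterates of the sweep $x_0, \dots, x_m$, and put $y = Qx_0$ and $\sigma = \sigma_y$. Each step amplifies errors by a factor $\mathcal{O}(\kappa)$, so
\begin{equation}\label{eq:shadow}
\frac{\|Qx_k - R_k(Q)y\|}{\|y\|} \quad \mbox{and} \quad \frac{\|g_k - R_k(Q)y\|}{\|y\|} \quad \mbox{are negligible for}~k \leq m.
\end{equation}
Thus $\mathcal{L}(q) - \int q \, d\sigma$ is negligible for $q = R_0^2, R_0R_1, \dots, R_m^2$. These polynomials form a Newton basis with nodes in $[\mu/2, 2]$. The coefficients of a polynomial $q$ in this basis are, up to sign, divided differences of $q$ times products of nodes. By Cauchy's formula they are at most $3 \cdot 4^m \|q\|$, where $\|q\| = \max_{|u| = 3}|q(u)|$. Hence
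\begin{equation}\label{eq:moments}
\Big| \mathcal{L}(q) - \int q \, d\sigma \Big| \leq e^{-p^4 + \mathcal{O}(p^3)} \|q\| \qquad \mbox{whenever}~\deg q \leq 2m.
\end{equation}
In particular, $\mathcal{L}(\lambda) \in [\mu/2, 2]$.

We show by induction that every $\pi_k$ computed by the algorithm has simple zeros in $[\mu/2, 2]$. The computation did not stop before $k$, so for $i < k$ we have
\begin{equation}\label{eq:norms}
\mathcal{L}(\pi_i^2) \geq (e^{-p}\mu/2)^{2m} \geq e^{-\mathcal{O}(p^3)} \qquad \mbox{and} \qquad \|\pi_i\| \leq 5^m.
\end{equation}
Thus $\mathcal{L}$ defines an inner product on the real polynomials of degree less than $k$, and each such polynomial with $\mathcal{L}(q^2) = 1$ has $\|q\| \leq e^{\mathcal{O}(p^3)}$. The polynomial $\pi_k$ is the characteristic polynomial of a Jacobi matrix, so its zeros are real and simple. For a zero $\theta$, let $q_\theta$ be a multiple of $\pi_k(\lambda)/(\lambda - \theta)$ with $\mathcal{L}(q_\theta^2) = 1$. Orthogonality gives $\mathcal{L}(\lambda q_\theta^2) = \theta$. By \eqref{eq:moments}, both $\int q_\theta^2 \, d\sigma - 1$ and $\int \lambda q_\theta^2 \, d\sigma - \theta$ are negligible. Since $\sigma$ is supported in $[\mu,1]$, this gives $\theta \in [\mu/2, 2]$. The constants do not change from one $k$ to the next, so the induction closes. In particular, the reciprocal stepsizes of the next sweep lie in $[\mu/2, 2]$.

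\smallskip
\emph{Step 2. The next sweep aims at visible eigenvalues.} We show that the polynomial of the next sweep satisfies hypothesis (b) of the Main Lemma, with $M = m$ intervals of $\sigma$-measure at least $e^{-\mathcal{O}(p^3)}$.

Suppose first that the computation stops at $k$, and let $\theta$ be the chosen zero. The leading coefficient $a$ of $q_\theta$ satisfies $a^2 \mathcal{L}(\pi_{k-1}^2) \leq 1$. Therefore
$$ \mathcal{L}\left( (\lambda - \theta)^2 q_\theta^2 \right) = a^2 \mathcal{L}(\pi_k^2) \leq 4e^{-2p},$$
and \eqref{eq:moments} gives $\int (\lambda - \theta)^2 q_\theta^2 \, d\sigma \leq 5e^{-2p}$. By Chebyshev's inequality, the interval $I = [\theta - 4e^{-p}, \theta + 4e^{-p}]$ satisfies $\int_I q_\theta^2 \, d\sigma \geq 1/2$. Hence $\sigma(I) \geq e^{-\mathcal{O}(p^3)}$. Since $4e^{-p} \leq \rho^3 \leq \frac12\delta\rho\theta$, Lemma 2(1) gives (b) with $m$ copies of $I$.

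Suppose now that the computation does not stop. Then \eqref{eq:norms} also holds for $i = m$. For consecutive zeros $\theta < \theta'$ of $\pi_m$, consider
$$ q(\lambda) = \frac{\pi_m(\lambda)^2}{(\lambda - \theta)(\lambda - \theta')}.$$
We have $\mathcal{L}(q) = 0$ by orthogonality, $\|q\| \leq 5^{2m}$, and $|q| \geq \pi_m^2/4$ on $\Sigma$. The polynomial $q$ is negative exactly on $(\theta, \theta')$. By \eqref{eq:moments},
$$ 2 \cdot 5^{2m} \sigma([\theta, \theta']) \geq \int (|q| - q) \, d\sigma \geq \frac14 \mathcal{L}(\pi_m^2) - e^{-p^4 + \mathcal{O}(p^3)} \geq e^{-\mathcal{O}(p^3)}.$$
So every gap between consecutive zeros has $\sigma$-measure at least $e^{-\mathcal{O}(p^3)}$. The ratios of the $p$ groups have product at most $4\kappa \leq 2^p$, so the chosen group has $\theta_p \leq 2\theta_1$. Lemma 2(2), applied to each of the $p$ passes, gives (b).

\smallskip
\emph{Step 3. Conclusion.} Consider a window of $J \leq e^p$ consecutive sweeps that does not contain the first sweep, and let $y_0, \dots, y_J$ be the values of $Qx$ at their boundaries. We may assume these are nonzero, since otherwise the iteration has stopped at $x^*$. Step 2 gives (a) and (b) with $c = \mathcal{O}(p^3)$, the intervals for $P_j$ being measured by $\sigma_{y_{j-1}}$. Thus $B = \mathcal{O}(\Lambda p^3) \leq p^{7/2}$, and \eqref{eq:shadow} gives $\|\zeta_j\| \leq e^{-B}\|y_j\|$. Write $G = G(\Sigma_\Delta)$. By \eqref{eq:Gbounds}, we have $20\rho/\Delta \leq G/p$, and the Main Lemma yields
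$$ \log\frac{\|y_J\|}{\|y_0\|} \leq p^{7/2} - \left( 1 - \frac{192\Lambda^2 + 1}{p} \right) G \, Jm.$$
The first $n$ steps consist of the first sweep, at most $1 + ne^{-p}$ such windows, and an incomplete sweep. The at most $2m$ steps outside the windows increase $\log\|Qx\|$ by $\mathcal{O}(m\Lambda)$, and $2mG \leq 2m\Lambda$. Moreover, $p^{7/2}e^{-p} \leq \mu/p \leq G/p$. Passing from $Qx$ to $x$ costs a factor $\kappa$. Altogether,
$$ \log\frac{\|x_n\|}{\|x_0\|} \leq p^{7/2} + \mathcal{O}(p^2\Lambda) - \left( 1 - \frac{192\Lambda^2 + 2}{p} \right) G n \leq p^4 - (1-\eta) G n. \qedhere$$
\end{proof}

\subsection{Proof of the Corollary}
\begin{proof}
If $C'$ is large enough, then $\eta \leq \beta/2$ and so $(1-\eta)(1+\beta) \geq 1$. By \eqref{eq:G}, we have $G(\Sigma_\Delta) \geq k^{-1}\log(1/\varepsilon)$. For the stated values of $n$, the exponent in Theorem 2 is thus at most $\log \varepsilon$.
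\end{proof}

\section{Two examples}
In both examples, a bound in terms of the condition number alone gives on the order of $\sqrt{\kappa}\log(1/\varepsilon)$ steps. Algorithm 2 is told nothing about the location of the eigenvalues.

\subsection{Two clusters}
Let $\Sigma \subset [\mu, 2\mu] \cup [L/2, L]$ with $\kappa \geq 4$, and take $\Delta = \mu/2$. For a suitable $k = \mathcal{O}(\log\kappa)$, the polynomial $(1 - \lambda/(2\mu))(1 - \lambda/L)^k$ is bounded by $3/4$ on $\Sigma_\Delta$. With $p$ a large multiple of $\log^2\kappa$, Algorithm 2 reaches accuracy $\varepsilon$ in
$$ \mathcal{O}\left( \log\kappa \cdot \log(1/\varepsilon) + \log^9\kappa \right) \qquad \mbox{steps.}$$

\subsection{Outliers}
Let $\Sigma$ consist of a subset of $[\mu, 2\mu]$ and of $k \geq 1$ arbitrary eigenvalues $\lambda_1, \dots, \lambda_k \in [2\mu, L]$. For $\Delta = \mu\kappa^{-k}$, the polynomial $(1 - \lambda/(2\mu))\prod_i (1 - \lambda/\lambda_i)$ is bounded by $3/4$ on $\Sigma_\Delta$. With $p$ a large multiple of $(k\log\kappa)^2$, the number of steps is
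$$ \mathcal{O}\left( k \log(1/\varepsilon) + k^9\log^8\kappa \right).$$
Here it matters that Theorem 2 depends on $\Delta$ only through a logarithm.

\section{Comments and Remarks}
\subsection{The rate cannot be improved}
We recall the classical argument. Suppose $G(E) < \infty$, and let $\omega$ be the harmonic measure of the complement of $E$ seen from $0$. If $\deg P \leq n$ and $P(0) = 1$, then $\log|P| - n g_E$ is subharmonic and bounded above outside $E$. Hence
$$ -n G(E) \leq \int \log|P| \, d\omega \leq \log\|P\|_{L^2(\omega)}.$$
Let $Q$ be multiplication by $\lambda$ on $L^2(\omega)$ and let $x_0 = 1$. Then every method that moves in the span of its gradients has $\|x_n\| \geq e^{-nG(E)}\|x_0\|$ for all $n$. For a fixed $n$, Carath\'eodory's theorem replaces $\omega$ by a measure on at most $2n+1$ points of $E$ with the same moments up to order $2n$, which gives a finite-dimensional example.

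\subsection{Some feedback is needed}
If the stepsizes are fixed in advance, then \eqref{eq:G} provides, for each $n$, an eigenvalue $\lambda \in [\mu, L]$ on which the first $n$ steps gain no more than $e^{-nG([\mu,L])}$. Such a schedule cannot guarantee more than the rate of the full interval even when $\Sigma$ is a single unknown point. Theorem 1 shows that, in the limit, comparisons of gradient norms are all the feedback one needs.

\subsection{Limitations}
These are theoretical results, and we have not tested the algorithms numerically. The schedule of Algorithm 1 was chosen to keep the proof short, and Theorem 1 is purely asymptotic. The constant $C$ and the power $p^4$ in Theorem 2 are not optimized. That theorem allows errors in the gradients but treats the remaining arithmetic as exact. For non-quadratic functions, the rates in both theorems are local. It would be interesting to know whether a bound like that of Theorem 2 holds for a rule that stores only a bounded number of gradient norms.

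\begin{thebibliography}{99}

\bibitem{apsilver} J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule, Journal of the ACM 72 (2025), 1--38.

\bibitem{aprandom} J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule, preprint, 2024.

\bibitem{an} V. Andrievskii and F. Nazarov, A simple upper bound for Lebesgue constants associated with Leja points on the real line, arXiv:2111.04607.

\bibitem{bb} J. Barzilai and J. M. Borwein, Two-point step size gradient methods, IMA Journal of Numerical Analysis 8 (1988), 141--148.

\bibitem{batt} R. Battiti, Accelerated backpropagation learning: Two optimization methods, Complex Systems 3 (1989), 331--342.

\bibitem{cr} D. Calvetti and L. Reichel, Adaptive Richardson iteration based on Leja points, Journal of Computational and Applied Mathematics 71 (1996), 267--286.

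\bibitem{ckrs} J.-P. Chehab, G. Kemlin, M. Raydan and Y. Saad, Eigenvector-based acceleration strategies for gradient-type methods, arXiv:2601.11145.

\bibitem{cs} F. Cl\'ement and S. Steinerberger, Gradient descent with exponentially increasing stepsizes and restarts, arXiv:2607.06314.

\bibitem{cg} F. E. Curtis and W. Guo, R-linear convergence of limited memory steepest descent, arXiv:1610.03831.

\bibitem{dtt} T. A. Driscoll, K.-C. Toh and L. N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Review 40 (1998), 547--578.

\bibitem{fletcher} R. Fletcher, A limited memory steepest descent method, Mathematical Programming 135 (2012), 413--436.

\bibitem{gk} G. H. Golub and M. D. Kent, Estimates of eigenvalues for iterative methods, Mathematics of Computation 53 (1989), 619--626.

\bibitem{goujaud} B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor and F. Pedregosa, Super-acceleration with cyclical step-sizes, Proceedings of AISTATS, 2022.

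\bibitem{greenbaum} A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, Linear Algebra and its Applications 113 (1989), 7--63.

\bibitem{gu} R. Gu, Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800.

\bibitem{gu2} R. Gu, Superlinear convergence of cyclic gradient methods with historical Ritz step sizes, arXiv:2610.32705.

\bibitem{jh} Y. Jeong and Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100.

\bibitem{kelner} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales, arXiv:2111.03137.

\bibitem{lw} Y. Li and Q. Wang, Counterexamples to $R$-superlinear convergence of cyclic steepest descent, arXiv:2610.00939.

\bibitem{oymak} S. Oymak, Provable super-convergence with a large cyclical learning rate, IEEE Signal Processing Letters 28 (2021), 1645--1649.

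\bibitem{pz} L. Pronzato and A. Zhigljavsky, Gradient algorithms for quadratic optimization with fast convergence rates, Computational Optimization and Applications 50 (2011), 597--617.

\bibitem{ransford} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

\bibitem{reichel} L. Reichel, The application of Leja points to Richardson iteration and polynomial preconditioning, Linear Algebra and its Applications 154--156 (1991), 389--414.

\bibitem{vogl} T. Vogl, J. K. Mangis, A. K. Rigler, W. T. Zink and D. L. Alkon, Accelerating the convergence of the back-propagation method, Biological Cybernetics 59 (1988), 257--263.

\bibitem{yy} S. Yang and Y.-X. Yuan, Global and unconditional $R$-linear convergence of rank-compressed weighted LMSD sweeps for strictly convex quadratics, arXiv:2609.12114.

\bibitem{young} D. Young, On Richardson's method for solving linear systems with positive definite matrices, Journal of Mathematics and Physics 32 (1953), 243--255.

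\end{thebibliography}
\end{document}
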